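# Efficient Approximation of Likelihood Exponents of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The time that a sequential test needs to decide between two hidden Markov models is inversely proportional to their likelihood exponent, or Kullback–Leibler rate. Darwin and Kiefer (2022) left open whether this quantity can be approximated efficiently. We answer this question with three algorithms and a hardness theorem. When all transition probabilities are at least $\kappa$, a randomized algorithm achieves relative error $\varepsilon$ in time polynomial in the input length, $1/\kappa$ and $1/\varepsilon$, however close the two models are. For every fixed pair of models, with no positivity or ergodicity assumption, a deterministic algorithm computes $t$ binary digits in time polynomial in $t$. For positive models with a bounded number of states, the time is polynomial in $t$ and the input length, however slowly the models mix. Finally, when neither $\kappa$ nor the number of states is restricted, even approximation within a nearly exponential factor is NP-hard for strictly positive models. The algorithms propagate a small weighted set of histories, which they repeatedly compress so as to preserve a cost-to-go function that is never computed.

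## 1 Introduction

Many monitoring tasks require a quick decision between two Markov models whose states are only partially observed. The standard tool is the sequential probability ratio test (SPRT). Under the first model, the log-likelihood ratio grows linearly with a slope $D$, called the *likelihood exponent*. The ratio therefore reaches a large threshold $B$ after about $(\log B)/D$ observations. To predict the detection time within one percent, one needs $D$ within one percent, and $D$ can be exponentially small in the size of the models.

The difficulty of computing such rates goes back to Blackwell [1]. Juang and Rabiner [2] proposed $D$ as a distance between hidden Markov models (HMMs) and estimated it by simulation, which controls only the absolute error. Closed forms exist when the hidden states are included among the observations [3, 4], but they give only upper bounds on $D$.

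The exponent is a difference of two Lyapunov exponents, which cannot be approximated by any algorithm for general signed matrices [5]. For nonnegative matrices there are bounds that converge under additional assumptions [6]. For strictly positive matrices, Pollicott's expansion [7, 8] converges rapidly, but its guaranteed running time is superpolynomial in the number of digits. Faster expansions are known in dimension two [9].

The closest work is that of Darwin and Kiefer [10]. They showed that, for arbitrary HMMs, $D$ is a random variable with finitely many values, and that deciding whether it can be infinite is PSPACE-complete. They concluded with the following open problem.

> *Can the likelihood exponents of two hidden Markov models be approximated efficiently?*

Our setting resembles the auditing framework of Oren-Loberman, Azar and Huleihel [11]. They test a partially observed Markovian cascade by summing out the unobserved states into one-step predictive probabilities. These probabilities drive a posterior recursion, an SPRT, and a Bellman equation for a cost-to-go indexed by the observed history. As they note, evaluating that equation exactly is expensive.

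We apply a similar pairing of a forward recursion and a backward cost-to-go to the exponent, which [11] does not study. Our observation is that it suffices to know the *shape* of the cost-to-go. For positive models it is a quadratic form up to a factor $\kappa^{-4}$. For arbitrary models, the relevant cost-to-go is extremely close to a polynomial on each dyadic cell. Either property lets us replace exponentially many histories by polynomially many.

Several ingredients come from earlier work. Layer-by-layer compression is used in approximate counting [12] and for total variation distance [13]. We compress by leverage-score and sensitivity sampling [14, 15], and by Carathéodory recombination [16]. Our treatment of zero entries uses Kaijser's rectangular matrices [17] and the group structure of Boolean idempotents [18]. To our knowledge, the resulting running-time guarantees and the hardness theorem are new.

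**Notation.** For a nonnegative vector or matrix $G$, we write $|G|$ for the sum of its entries. The column of ones is $\mathbf 1$, and $I_S$ is the diagonal zero-one matrix of a set $S$. For a word $x=x_1\cdots x_n$, we set $M_x=M_{x_1}\cdots M_{x_n}$. Logarithms are natural unless a base is shown.

## 2 Problem Formulation

**Models.** An HMM over a finite alphabet $\mathcal Y$ consists of a probability row vector $\pi$ and nonnegative matrices $M_y$, $y\in\mathcal Y$, whose sum is stochastic. In state $i$, it emits $y$ and moves to $j$ with probability $M_y(i,j)$. The *standard form*, with transition matrix $T$ and emission matrix $O$, is $M_y(i,j)=O(i,y)T(i,j)$.

We are given two HMMs $(\pi,M)$ and $(\rho,N)$, each with at most $m$ states. Their laws are
$$P(x)=|\pi M_x|,\qquad Q(x)=|\rho N_x|.$$
All entries are rational. We denote the total input length by $L$ and the smallest nonzero matrix entry by $p$.

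**Posterior recursion.** Let $a$ and $b$ be the posteriors of the current state under the two models. The predictive probabilities of the next letter, and the updated posteriors, are
$$A(y)=|aM_y|,\qquad B(y)=|bN_y|,\qquad a^y=\frac{aM_y}{A(y)},\qquad b^y=\frac{bN_y}{B(y)}. \tag{1}$$
Observing $y$ multiplies the likelihood ratio by $A(y)/B(y)$.

**Likelihood exponent.** For $X_1,X_2,\ldots$ drawn from $P$, let
$$D=\lim_{n\to\infty}\frac1n\log\frac{P(X_1\cdots X_n)}{Q(X_1\cdots X_n)}\in[0,\infty].$$
The limit exists almost surely. Its possible values are the likelihood exponents of [10], with the sign reversed. We write $D_n$ for the Kullback–Leibler divergence from $P$ to $Q$ on words of length $n$.

**Positive pairs.** We call the pair *positive* if $\pi$ and $\rho$ are strictly positive and every row of every $M_y$ and $N_y$ is either zero or strictly positive. We then let $\kappa$ be the smallest ratio of an entry in a nonzero row to the sum of that row. In standard form, $\kappa$ is the smallest transition probability, and the emissions are unrestricted.

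**Matrix chains.** A *matrix chain* is a finite, strongly connected directed multigraph in which each edge $e$ carries a positive probability $p_e$ and a substochastic matrix $G_e$ of a common order at most $m$. The probabilities leaving each vertex sum to one. We also require the matrix product along every walk to be nonzero.

For the stationary random walk $e_1,e_2,\ldots$, let
$$u_n=\mathbb E\log|G_{e_1}\cdots G_{e_n}|,\qquad \lambda=\lim_{n\to\infty} u_n/n.$$
By the Furstenberg–Kesten theorem [19], $n^{-1}\log|G_{e_1}\cdots G_{e_n}|\to\lambda$ almost surely, from every starting vertex. We call $\lambda$ the exponent of the chain.

## 3 Main Results

All running times count bit operations.

### 3.1 Approximation guarantees

For a positive pair, $D$ is almost surely constant. Our first result allows any number of states.

**Theorem 1 (Relative approximation).** *There is a randomized algorithm that, given a positive pair and $\varepsilon\in(0,1)$, recognizes the cases $D=0$ and $D=\infty$, and otherwise returns $\widehat D$ with*
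$$\mathbb P\big(|\widehat D-D|\le\varepsilon D\big)\ge 3/4.$$
*Its running time is polynomial in $L$, $1/\kappa$ and $1/\varepsilon$.*

Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$. Our next result allows zeros, periodicity and reducibility.

**Theorem 2 (Arbitrary models).** *Fix $m$ and $|\mathcal Y|$. There is a deterministic algorithm that, given any pair and an integer $t\ge1$, returns a finite list $(w_i,\widehat D_i)$ with the following property. The sample space splits into events of probabilities exactly $w_i$, and on the $i$th event $D$ is almost surely a constant within $2^{-t}$ of $\widehat D_i$. Infinite values are reported exactly.*

*The running time is polynomial in $L$, $1/p$ and $t$. For a fixed pair it is $t^{O(m)}$, up to a constant depending on the pair.*

The proof computes the exponent of any matrix chain. It therefore also shows that the entropy rate of every rational HMM is computable in time polynomial in the number of digits.

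For positive pairs, the dependence on the smallest probability becomes logarithmic.

**Theorem 3 (Slowly mixing models).** *Fix $m$. There is a deterministic algorithm that, given a positive pair with $D<\infty$ and an integer $t\ge1$, returns $\widehat D$ with $|\widehat D-D|\le2^{-t}D$, in time polynomial in $L$ and $t$.*

### 3.2 Computational limits

One might hope to combine Theorems 1 and 3 into an algorithm polynomial in both $m$ and $\log(1/\kappa)$. This is impossible unless $\mathrm{NP}=\mathrm{RP}$.

**Theorem 4 (Hardness).** *Consider positive pairs in standard form over a binary alphabet, with all emission probabilities positive, that differ in only one row of the transition matrix.*

1. *For every fixed $\gamma\in(0,1)$, approximating $D$ within a factor $2^{L^{1-\gamma}}$ is NP-hard.*
2. *If $D$ can be approximated within a factor $2$ in time $\mathrm{poly}(L)\,\kappa^{-c}$, then satisfiability of CNF formulas with $r$ variables and $k$ clauses can be decided in time $2^{2cr}\mathrm{poly}(r,k)$.*

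Thus the randomized strong exponential time hypothesis rules out every $c<1/2$, and Theorem 1 must depend polynomially on $1/\kappa$. For arbitrary pairs, whether $D$ can be infinite depends only on the zero patterns. The PSPACE-hardness result of [10] therefore prevents Theorem 2 from being polynomial in $m$ as well, unless $\mathrm P=\mathrm{PSPACE}$.

### 3.3 Algorithms

Algorithm 1 estimates the expected one-step divergence
$$d(a,b)=\sum_y A(y)\log\frac{A(y)}{B(y)}$$
after a long history. It is a particle method whose particles are pairs of posteriors, resampled according to leverage scores.

**Algorithm 1 (Leverage resampling).** *Input:* a positive pair and $\varepsilon$.

1. Replace $\pi,\rho$ by the stationary distributions. Use Lemma 1 to recognize $D\in\{0,\infty\}$, or else to find $0<D_{\min}\le D$.
2. Let $n\ge1$ be minimal with $16(1-\kappa)^n\le\varepsilon\kappa D_{\min}$. Set $K=\lceil512\,nm^2\kappa^{-4}\varepsilon^{-2}\rceil$. Start with the particle $(w,a,b)=(1,\pi,\rho)$.
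3. Repeat $n$ times:
   - *Extend.* Replace each $(w,a,b)$ by the particles $(wA(y),a^y,b^y)$ with $M_y\ne0$. Let $J$ be the resulting number of particles.
   - *Score.* With row vectors $\phi_i=a_i\otimes b_i$, compute $C=\sum_iw_i\phi_i^{\mathsf T}\phi_i$ and $\ell_i=w_i\phi_iC^{+}\phi_i^{\mathsf T}$, where $C^+$ is the pseudoinverse.
   - *Round.* Set $c_i=\lceil J\ell_i/m^2\rceil$. Increase $c_1$ until $\sum_i c_i$ is a power of two, and put $\omega_i=c_i/\sum_jc_j$.
   - *Resample.* Draw $K$ independent indices from $\omega$. For each drawn $i$, keep the particle $(w_i/(K\omega_i),a_i,b_i)$.
4. Return $\sum_iw_i\,d(a_i,b_i)$, evaluated to relative error $\varepsilon/4$.

Algorithm 2 approximates $u_n$ for a matrix chain. Its particles are triples $(w,v,z)$ of a weight, a vertex and an unnormalized forward vector. Two particles lie in the same *cell* if they have the same vertex and support, and corresponding nonzero coordinates lie in the same dyadic interval $[2^k,2^{k+1})$.

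**Algorithm 2 (Recombination).** *Input:* a matrix chain and integers $n,q,b$.

1. Start with the particles $(\mu(v),v,\mathbf 1^{\mathsf T})$, where $\mu$ is the stationary distribution on vertices.
2. Repeat $n$ times:
   - *Extend.* Replace $(w,v,z)$ by $(wp_e,v',zG_e)$ for all edges $e:v\to v'$.
   - *Recombine.* In each cell, keep at most $(q+1)^m$ particles, with new nonnegative weights that preserve the weighted sum of every monomial in $z$ of degree at most $q$.
   - *Round.* Round each weight down to a multiple of $2^{-b}$.
3. Return $\sum_i w_i\log|z_i|$.

## 4 Proofs

We use four standard facts.

**(F1) Birkhoff contraction [20].** For nonzero nonnegative vectors with a common support, let $d_H(z,z')=\max_{i,j}\log\frac{z_iz'_j}{z'_iz_j}$, with the maximum taken over that support. Multiplication by a nonnegative matrix does not increase $d_H$, provided the images are nonzero.

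Call a matrix *rectangular* if its nonzero entries fill a product set. Suppose also that, within each row, every ratio of nonzero entries is at least $\theta$. Then any two nonzero images of nonnegative vectors are at distance at most $2\log(1/\theta)$, and the matrix contracts $d_H$ by a factor at most $1-\theta$.

For probability vectors $z,z'$ and a column $\xi\ge0$ with $z\xi>0$, the definition gives $|\log z\xi-\log z'\xi|\le d_H(z,z')$.

**(F2) Equivalence testing [21].** In polynomial time one can decide whether two HMMs have the same law and, if not, find a word of length at most $2m$ to which they give different probabilities.

**(F3) Minimal idempotents [22].** Every nonempty finite semigroup $\mathcal S$ contains an idempotent $E$ such that $E\mathcal SE$ is a group with identity $E$.

**(F4) Carathéodory's theorem.** Given finitely many points with nonnegative rational weights, and $r$ rational-valued functions on them, one can find in polynomial time nonnegative weights on at most $r$ points that preserve all $r$ weighted sums. Such weights are a basic feasible solution of a linear program.

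### 4.1 Proof of Theorem 1

If $M_y\ne0=N_y$ for some letter, then that letter eventually occurs and $D=\infty$. Assume otherwise, and discard the letters with $N_y=0$.

Form a graph on the states of the first model, with an edge of probability $M_y(i,j)$ for each positive entry. Placing $M_y$ or $N_y$ on that edge gives two matrix chains, with exponents $\lambda_M$ and $\lambda_N$. Since $P(x)$ and $Q(x)$ are within constant factors of $|M_x|$ and $|N_x|$,
$$D=\lambda_M-\lambda_N=\lim_{n\to\infty}D_n/n. \tag{2}$$
The last equality follows from bounded convergence.

In particular, we may take $\pi$ and $\rho$ stationary. Then all their entries are at least $\kappa$, and the same holds for every posterior produced by (1).

**Lemma 1 (Gap).** *In time polynomial in $L$, one can either certify $D=0$ or find a rational $D_{\min}$ with $2^{-\mathrm{poly}(L)}\le D_{\min}\le D$.*

*Proof.* Apply (F2) to the stationary models. If their laws agree, then $D=0$. Otherwise we obtain a word $x$ of length at most $2m$ with $\gamma=|P(x)-Q(x)|>0$. This rational number has polynomial length.

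Choose an integer $g=O(\kappa^{-1}\log(4/\gamma))$ with $e^{-\kappa g}\le\gamma/4$. Both hidden transition matrices have entries at least $\kappa$. After $g$ steps, each hidden chain is therefore within $\gamma/4$ of stationarity in total variation, whatever the past.

Consequently, given any past, the two models assign probabilities differing by at least $\gamma/2$ to the event that $x$ appears after $g$ further letters. Pinsker's inequality and the chain rule give $D_{n+g+2m}-D_n\ge\gamma^2/2$ for every $n$. We may take $D_{\min}=\gamma^2/(2g+4m)$. ∎

Define the cost-to-go by
$$V_0=d,\qquad V_{r+1}(a,b)=\sum_{y:M_y\ne0}A(y)\,V_r(a^y,b^y). \tag{3}$$
By the chain rule, $V_n(\pi,\rho)=D_{n+1}-D_n$.

**Lemma 2 (Finite horizon).** $|V_n(\pi,\rho)-D|\le4\log(1/\kappa)(1-\kappa)^n$.

*Proof.* Extend $P$ to a two-sided stationary process. Then $V_n(\pi,\rho)=\mathbb E\log(A(X_0)/B(X_0))$, where the recursion (1) is run on $X_{-n},\ldots,X_{-1}$.

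Compare this with the recursion started at time $-n'<-n$. At time $-n$, the two posteriors of either model are at $d_H$-distance at most $2\log(1/\kappa)$. Each further letter contracts this distance by $1-\kappa$. By (F1), the stated bound holds with $V_{n'}(\pi,\rho)$ in place of $D$. Hence $V_n(\pi,\rho)$ converges, and (2) identifies the limit as $D$. ∎

The next lemma is the reason that resampling controls the relative error.

**Lemma 3 (Shape of the cost-to-go).** *For each $r$ there is a positive semidefinite quadratic form $q_r$ such that, for all probability vectors $a,b$ with entries at least $\kappa$,*
$$q_r(a\otimes b)\le V_r(a,b)\le\kappa^{-4}q_r(a\otimes b).$$

*Proof.* For $A\ge0$ and $B>0$, Taylor's formula gives
$$A\log\frac AB-A+B=(A-B)^2\,\Gamma(A,B),\qquad \Gamma(A,B)=\int_0^1\frac{(1-s)\,ds}{sA+(1-s)B}.$$
The terms $-A+B$ sum to zero over the alphabet. Unrolling (3), we obtain
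$$V_r(a,b)=\sum_{x\in\mathcal Y^r:\,M_x\ne0}\ \sum_y|aM_x|\,(A_{xy}-B_{xy})^2\,\Gamma(A_{xy},B_{xy}),$$
where $A_{xy}=|aM_{xy}|/|aM_x|$ and $B_{xy}=|bN_{xy}|/|bN_x|$. Define the column vector
$$\beta_{xy}=(M_{xy}\mathbf 1)\otimes(N_x\mathbf 1)-(M_x\mathbf 1)\otimes(N_{xy}\mathbf 1).$$
The summand then equals
$$\big((a\otimes b)\beta_{xy}\big)^2\,\frac{\Gamma(A_{xy},B_{xy})}{|aM_x|\,|bN_x|^2}.$$

For every nonnegative $G$ we have $\kappa|G|\le|aG|\le|G|$. The same holds for $b$ and for the posteriors after $x$. In particular, $A_{xy}\in[\kappa|M_y|,|M_y|]$ and $B_{xy}\in[\kappa|N_y|,|N_y|]$. The function $\Gamma$ is decreasing in each argument and homogeneous of degree $-1$. The last fraction therefore lies between $c_{xy}$ and $\kappa^{-4}c_{xy}$, where
$$c_{xy}=\frac{\Gamma(|M_y|,|N_y|)}{|M_x|\,|N_x|^2}.$$
Take $q_r(\phi)=\sum_{x,y}c_{xy}(\phi\beta_{xy})^2$. ∎

**Variance.** Let $W_j=\sum_iw_iV_{n-j}(a_i,b_i)$ after $j$ rounds of Algorithm 1. Then $W_0=V_n(\pi,\rho)$, and the algorithm evaluates $W_n$. By (3), the extended particles in round $j+1$ satisfy $\sum_iw_iV_r(a_i,b_i)=W_j$, where $r=n-j-1$.

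Each $\phi_i$ lies in the row space of $C$. The Cauchy–Schwarz inequality thus gives, for every column $\beta$,
$$w_i(\phi_i\beta)^2\le\ell_i\,\beta^{\mathsf T}C\beta=\ell_i\sum_kw_k(\phi_k\beta)^2.$$
Summing over the squares that make up $q_r$ and applying Lemma 3, we get
$$w_iV_r(a_i,b_i)\le\kappa^{-4}\ell_iW_j.$$

Also $\sum_i\ell_i=\operatorname{rank}C\le m^2$. Hence $\sum_i c_i\le4J$ after padding, and $\omega_i\ge\ell_i/(4m^2)$. Conditionally on the past, $W_{j+1}$ has mean $W_j$ and variance at most
$$\frac1K\sum_i\frac{(w_iV_r(a_i,b_i))^2}{\omega_i}\le\frac{4m^2}{K\kappa^4}\,W_j^2.$$
It follows that
$$\frac{\operatorname{Var}W_n}{W_0^2}\le\Big(1+\frac{4m^2}{K\kappa^4}\Big)^n-1\le e^{\varepsilon^2/128}-1\le\frac{\varepsilon^2}{64}.$$

By Chebyshev's inequality, $W_n$ is within relative error $\varepsilon/4$ of $W_0$ with probability at least $3/4$. By Lemma 2 and the choice of $n$, $W_0$ is within relative error $\varepsilon/4$ of $D$. Together with the final evaluation, these give relative error at most $\varepsilon$.

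**Running time.** Lemma 1 makes $n$ and $K$ polynomial in $L$, $1/\kappa$ and $1/\varepsilon$. Each particle holds the exact posteriors of a word $x$ of length at most $n$. Its weight is $P(x)$ times at most $n$ factors $1/(K\omega_i)$, each of length $O(\log(K|\mathcal Y|))$. All numbers thus have polynomial length, and the scores can be computed exactly.

By Pinsker's inequality, each final $d(a_i,b_i)$ is either zero, which can be checked exactly, or at least $2^{-\mathrm{poly}}$. Polynomial precision therefore suffices in Step 4. ∎

### 4.2 Proof of Theorem 2

We first reduce to matrix chains, in the spirit of [10]. Let $S_n$ and $S'_n$ be the supports of $\pi M_{X_1\cdots X_n}$ and $\rho N_{X_1\cdots X_n}$, and let $i_n\in S_n$ be the true hidden state. The triple $(i_n,S_n,S'_n)$ is a finite Markov chain with transitions labelled by letters. It almost surely enters a closed communicating class, and the entrance probabilities solve a rational linear system. These are the events and the probabilities $w_i$ of the theorem.

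If $S'=\varnothing$ in a class, then $D=\infty$ there. Otherwise, put the matrix $I_SM_y$ on each edge that leaves $(i,S,S')$ with letter $y$. The product along a walk labelled $x$ is $I_SM_x\ne0$, so this is a matrix chain.

At entrance to the class, the forward vector has support exactly $S$. The subsequent likelihood is therefore within constant factors of $|I_SM_x|$. The same argument applies to $I_{S'}N_y$. On this class, $D$ is thus the difference of the exponents of two matrix chains.

We compute such an exponent in three steps.

**Lemma 4 (Creating a rectangular edge).** *From a matrix chain with exponent $\lambda$, one can construct a rational $\bar\ell\ge1$ and at most $m$ matrix chains, each with an edge carrying a rectangular matrix, whose largest exponent is $\bar\ell\lambda$.*

*The new graphs depend only on the original graph and zero patterns. If the original probabilities and nonzero entries are at least $p$, the new ones are at least $p^c$, where $c$ also depends only on the graph and zero patterns.*

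*Proof.* The *pattern* of a matrix is the Boolean matrix of its nonzero entries. For a set $S$ and a pattern $B$, write $SB$ for the set of columns reached from rows in $S$.

*An idempotent pattern.* Fix a vertex $o$. The patterns of nonempty closed walks at $o$ form a finite semigroup $\mathcal S$ that does not contain the zero matrix. Take $E$ from (F3), a closed walk $u$ with pattern $E$, and its matrix $H$.

Write $i\to j$ if $E(i,j)=1$, and let $R(i)=\{i\}E$. This relation is transitive. Call $k$ *recurrent* if $k\to k$. Since $E=E^{m+1}$, whenever $i\to j$ there is a recurrent $k$ with $i\to k\to j$. The recurrent indices split into classes of mutually related indices. All members of a class $C$ have the same set $R(C)$.

Let $\mathcal L$ be the family of all sets $SE$. It is closed under unions, and each member is a union of sets $R(C)$. A member that meets $C$ contains $R(C)$. Hence the sets $R(C)$, which are distinct for distinct classes, are exactly the nonempty members that are not unions of strictly smaller members.

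For $B\in E\mathcal SE$, the map $S\mapsto SB$ preserves unions and is a bijection of $\mathcal L$, because $B$ has a group inverse. It therefore permutes the sets $R(C)$. So there is a permutation $\sigma_B$ of the classes with
$$\{i\}B=R(C)B=R(\sigma_B(C))\qquad\text{for }i\in C. \tag{4}$$

*A distinguished loop.* Replace the edges leaving $o$ by all walks from $o$ that are twice as long as $u$, with their product probabilities and matrices. Keep the vertices reachable from $o$. The new walk is the old one observed at a subsequence of times. Its exponent is $\lambda'=\bar\ell\lambda$, where $\bar\ell$ is the stationary mean number of old edges per new edge.

There is now a loop $e^*$ at $o$ with matrix $H^2$. Write a walk from $o$ as $x_0e^*x_1e^*\cdots$, where the $x_j$ avoid $e^*$, and let $\nu$ be the mean length of $x_je^*$. Set $F_j=HG_{x_j}H$. Its pattern $B_j$ lies in $E\mathcal SE$.

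The *track* of a class $C$ is the sequence $C_0=C$, $C_j=\sigma_{B_j}(C_{j-1})$. Define
$$K_C(i,j)=I_{C_i}F_{i+1}I_{C_{i+1}}\cdots F_jI_{C_j}.$$
By (4), $F_j$ is strictly positive on $C_{j-1}\times C_j$.

*One chain for each track.* For each $C$, build a chain on the pairs $(v,S)$ reachable from $(o,R(C))$, as follows.

- An edge $e\ne e^*$ keeps its matrix and updates $S$ by its pattern.
- At a vertex $(o,S)$, (4) gives $SE=R(C')$ for a unique class $C'$. There, $e^*$ carries $HI_{C'}H$ and leads to $(o,R(C'))$.

Edge probabilities are unchanged. The matrix $HI_{C'}H$ is rectangular, with support $\{i:i\to C'\}\times R(C')$. The set $S$ is the support of a propagated vector, and by (4) it never becomes empty. So all products are nonzero.

The graph is strongly connected. Indeed, any walk from $(o,R(C))$ can be continued until it uses $e^*$. The resulting closed walk at $o$ permutes the classes, so repeating it eventually returns to $(o,R(C))$.

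Let $\lambda_C$ be the exponent of this chain. Along $x_1e^*\cdots x_je^*$, its product is $G_{x_1}HK_C(1,j)H$. The sum of the entries of this matrix, and also $|K_C(0,j)|$, are within factors independent of $j$ of $|K_C(1,j)|$. Hence, almost surely,
$$\log|K_C(0,j)|=\nu\lambda_Cj+o(j).$$

Columns of $H$ indexed by one class have the same support. The nonzero column sums of $K_C(0,i)$ are therefore within a fixed factor of each other. It follows that $|K_C(0,j)|\ge c'|K_C(0,i)|\,|K_C(i,j)|$ for a constant $c'>0$. Thus, uniformly over $0\le i<j\le n$,
$$\log|K_C(i,j)|\le\nu\lambda_C(j-i)+o(n). \tag{5}$$

*The best track attains the exponent.* Since $HI_{C'}H\le H^2$ entrywise, we have $\lambda_C\le\lambda'$ for every $C$.

For the converse, expand $|F_1\cdots F_n|$ as a sum over index sequences $k_0,\ldots,k_n$ of positive weight. In each such sequence,
$$k_j\in R(k_{j-1})B_j,\qquad R(k_j)\subseteq R(k_{j-1})B_j.$$
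The maps $S\mapsto SB_j$ preserve height in the inclusion order of $\mathcal L$, and heights lie between $0$ and $m$. The inclusion is therefore strict for at most $m$ values of $j$. Whenever it is an equality, $k_j\in R(k_j)$, so $k_j$ is recurrent.

If equality holds at both $j-1$ and $j$, then (4) shows that step $j$ follows a track. So all but at most $2m+1$ steps follow tracks.

There are polynomially many in $n$ choices of the exceptional steps and of the tracks between them. For each choice, bound the exceptional factors by $|F_j|\le m$ and the remaining stretches by (5). This gives
$$\log|F_1\cdots F_n|\le\nu n\max_C\lambda_C+o(n).$$
The full product $G_{x_0}HF_1\cdots F_nH$ has entry sum at most $m|F_1\cdots F_n|$ and spans $\nu n+o(n)$ edges. Hence $\lambda'\le\max_C\lambda_C$.

Finally, each new edge involves at most twice as many old edges as $u$ does, which gives the bound $p^c$. ∎

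For the next two lemmas, consider a matrix chain with $s$ vertices whose edge probabilities and nonzero entries are at least $\theta$, where $\theta\le1/2$.

**Lemma 5 (Exponential convergence).** *Suppose that some edge carries a rectangular matrix. For fixed $m$, one can compute an $n$ polynomial in $t$ and $\theta^{-s}$ such that $|u_{n+1}-u_n-\lambda|\le2^{-t}$. For a fixed chain, $n=O(t)$.*

*Proof.* Use the two-sided stationary walk. Let $z_n$ be $\mathbf 1^{\mathsf T}G_{e_{-n}}\cdots G_{e_{-1}}$, normalized to sum to one. Then $u_{n+1}-u_n=\mathbb EY_n$, where $Y_n=\log|z_nG_{e_0}|$.

Let $k$ count the uses of the rectangular edge among $e_{-n},\ldots,e_{-1}$. Let $J$ be the number of edges strictly between its last use before time $0$ and $e_0$. Fix $n'>n$.

If $k\ge1$, the vectors started at $-n$ and $-n'$ have the same support after the first of these uses. By (F1),
$$|Y_n-Y_{n'}|\le2\log(1/\theta)(1-\theta)^{k-1}.$$

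If $k=0$, then $J\ge n$. At the start, and just after each use of the rectangular edge, the normalized vector has nonzero entries at least $\theta/m$. The matrices are substochastic and no product vanishes. So both $Y_n$ and $Y_{n'}$ lie in $[\log(\theta^{J+2}/m),0]$. Combining the two cases,
$$|\mathbb EY_n-\mathbb EY_{n'}|\le4\log\frac1\theta\;\mathbb E(1-\theta)^k+\mathbb E\Big[\Big(\log m+(J+2)\log\frac1\theta\Big)\mathbb 1_{\{J\ge n\}}\Big].$$

Any $s$ consecutive steps use the rectangular edge with conditional probability at least $\theta^s$. Therefore
$$\mathbb E(1-\theta)^k\le(1-\theta^{s+1})^{\lfloor n/s\rfloor},\qquad\mathbb P(J\ge j)\le(1-\theta^s)^{\lfloor j/s\rfloor}.$$
So $\mathbb EY_n$ converges at the claimed rate. Its limit is $\lim u_n/n=\lambda$. ∎

**Lemma 6 (Recombination).** *For fixed $m$ and suitable $q,b$, Algorithm 2 computes $u_n$ within $2^{-t}$ in time polynomial in $n$, $t$ and the input length of the chain. The degree of the polynomial is $O(m)$.*

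*Proof.* Here the cost-to-go is
$$U_r(v,z)=\mathbb E_v\log|zG_{e_1}\cdots G_{e_r}|,$$
which satisfies
$$U_r(v,z)=\sum_{e:v\to v'}p_e\,U_{r-1}(v',zG_e).$$
Consider $\sum_iw_iU_{n-j}(v_i,z_i)$ after $j$ rounds. It starts at $u_n$, ends at the output, and is preserved by extension.

Each retained $z$ comes from an actual walk. Thus $U_r(v,\cdot)$ is a convex combination of functions $\log(z\xi)$, with $\xi\ge0$ and $z\xi>0$.

Let $\bar z$ be the center of a cell, so that $|z_i-\bar z_i|\le\bar z_i/3$ throughout the cell. Since $\xi\ge0$,
$$\log(z\xi)=\log(\bar z\xi)+\log(1+x),\qquad x=\frac{(z-\bar z)\xi}{\bar z\xi}\in\Big[-\frac13,\frac13\Big]. \tag{6}$$
Truncating the series for $\log(1+x)$ at degree $q$ leaves an error of at most $3^{-q}$. Since $x$ is affine in $z$, the function $U_r(v,\cdot)$ is within $3^{-q}$ of a polynomial of degree $q$ on the cell. Recombination, which is possible by (F4), preserves the weighted sum of that polynomial. The total weight is at most one, so the error per round is at most $2\cdot3^{-q}$.

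Nonzero coordinates lie in $[\theta^n,m]$. The number of particles after recombination is therefore at most
$$K=s\big(n\log_2(1/\theta)+\log_2m+3\big)^m(q+1)^m.$$
Rounding the weights costs at most $K2^{-b}(\log m+n\log(1/\theta))$ per round.

Choose $q=O(t+\log n)$, and then the least $b$ that makes the total error at most $2^{-t-1}$. Evaluate the final logarithms to the same accuracy. The vectors are products of at most $n$ input matrices, and the weights are rounded in every round. All numbers thus have polynomial length. ∎

For fixed $m$ and $|\mathcal Y|$ there are finitely many zero patterns. The chains supplied by Lemma 4 therefore have bounded size, and we may take $\theta=(p/2)^c$ with $c$ bounded. Lemmas 5 and 6 compute their exponents within $2^{-t-1}$ in the stated time. Taking maxima, dividing by $\bar\ell$ and subtracting gives $D$ within $2^{-t}$ on each closed class. ∎

### 4.3 Proof of Theorem 3

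By (2) and Lemma 1, it suffices to compute $\lambda_M$ and $\lambda_N$ to absolute error $2^{-t}$ in time polynomial in $L$ and $t$. Let $G$ stand for $M$ or $N$.

For a nonempty word $x$, each column sum of $G_x$ is at least $\kappa|G_x|$. Hence
$$\kappa|G_x|\,|G_{x'}|\le|G_{xx'}|\le|G_x|\,|G_{x'}|.$$
By stationarity, $|\lambda-u_n/n|\le\log(1/\kappa)/n$. So it suffices to approximate $u_n$ for $n=2^h$, with $h=O(t+\log L)$. We reach this horizon by doubling.

At stage $j$ we keep a list of weighted edges between hidden states, representing blocks of length $2^j$. The weights leaving each state sum to at most one. Each matrix is stored as $2^kZ$, where $k$ is an integer and the largest entry of $Z$ lies in $[1,2)$.

The *value* of the list is the weighted sum of $\log|\text{product}|$ over walks of $2^{h-j}$ listed edges, started from the original stationary distribution. At stage $0$ the value is $u_n$. At stage $h$ it can be evaluated directly.

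To advance one stage, replace the list by all consecutive pairs of edges. This preserves the value. Then perform three operations.

1. *Round the entries of each $Z$ down to $b$ significant bits.* This changes the value by at most $2^{h+2-b}$.

2. *Recombine.* Group the edges by their endpoints, their zero pattern, and the dyadic intervals of the entries of $Z$. In each group, use (F4) to preserve the weighted sums of $k$ and of all monomials in $Z$ of degree at most $q$.

   To bound the error, change the list at one position of the walk at a time. With all other edges fixed, $\log|\text{product}|$ is $k\log2$ plus the logarithm of a nonnegative linear form in $Z$. So (6) applies, and the total change is at most $2^{h+1}3^{-q}$.

3. *Round the weights down to multiples of $2^{-b}$.* If the list has $K$ edges, the total weight of walks drops by at most $2^hK2^{-b}$.

Take $b\ge h+3$. A listed matrix involves at most $2^h$ roundings, so it is entrywise within a factor $2$ of a true product $G_x$. Every logarithm above therefore has absolute value $O(2^h\log(2m/p))$. This bounds the error in the third operation, and shows that the integers $k$ have polynomial length.

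By looking at the first and last factors of $G_x$, one sees that its nonzero entries are within a factor $p^{-2}$ of each other. For fixed $m$, the number of groups is thus $O(\log^{m^2}(2/p))$, and $K$ is polynomial in $L$ and $q$. Taking $q$ and $b$ polynomial in $L$ and $t$ makes the total error over the $h$ stages as small as required. ∎

### 4.4 Proof of Theorem 4

Take a CNF formula with $r$ variables and $k\ge1$ clauses, none of them a tautology, and an integer $g\ge1$. Set
$$\ell=2r+3,\qquad\theta=\frac{2^{-r-2g}}{32\ell k},\qquad\eta=\frac{\theta2^{-r}}{32\ell}.$$
Let $U$ be uniform on $\{0,1\}^r$, and let $U_c$ be uniform on the assignments that falsify clause $c$. Define
$$\mu_0=\frac1k\sum_cU_c,\qquad\mu_\theta=(1-\theta)\mu_0+\theta U.$$

**Construction.** Encode an assignment $x$ as the block $110\,x_10\,x_20\cdots x_r0$, of length $\ell$. Both HMMs have three header states, which emit $110$, followed by $k+1$ branches of $2r$ states. The branches generate the distributions $U_c$ and $U$, and then return to the header.

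On leaving the header, $P$ chooses a branch according to the mixture $\mu_\theta$, and $Q$ according to $\mu_0$. This is the only difference between the models.

We now add independent *faults* to both. Each output bit is flipped with probability $\eta$. Each transition is replaced, with probability $\eta$, by a jump to a uniform state. The initial state is uniform. All probabilities are now positive, $m=3+2r(k+1)$, and $\kappa\ge\eta/m$.

**Unsatisfiable formulas.** Every assignment falsifies some clause, so $f=\mu_0/U\ge1/k$ everywhere. Hence
$$\mathrm{KL}(\mu_\theta\|\mu_0)\le\chi^2(\mu_\theta\|\mu_0)=\theta^2\big(\mathbb E_U[1/f]-1\big)\le k\theta^2.$$

Reveal the initial state, the flips, and the times and targets of the jumps. This information has the same law under both models, and revealing it can only increase the divergence. Undo the flips and cut the output at jumps and at block ends. The first $n$ letters then split into at most $n$ conditionally independent pieces.

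A piece that starts inside a branch has the same law under both models. Any other piece is a fixed function of one assignment drawn from $\mu_\theta$ or $\mu_0$. Thus $D_n\le nk\theta^2$, and
$$D\le k\theta^2. \tag{7}$$

**Satisfiable formulas.** Fix a satisfying assignment. Given any past, consider the event that its block appears within the next $2\ell$ letters. This window contains a fault with probability at most $4\ell\eta\le1/2$.

Without faults, the window contains a complete block. So the event has conditional $P$-probability at least $\alpha=\theta2^{-r}/2$.

Without faults, $11$ occurs only at the start of a block, after which $Q$ must emit an assignment that falsifies a clause. So the event has conditional $Q$-probability at most $4\ell\eta=\alpha/4$.

For any distributions $\mu,\mu'$, we have $\mathrm{KL}(\mu\|\mu')\ge\sum(\sqrt\mu-\sqrt{\mu'})^2$. Applying this to the indicator of the event and using the chain rule gives $D_{n+2\ell}-D_n\ge\alpha/4$. Therefore
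$$D\ge\frac{\theta2^{-r}}{16\ell}=2^{2g+1}k\theta^2. \tag{8}$$

By (7) and (8), an approximation within a factor $2^g$ decides satisfiability. The input length is at most $g\cdot\mathrm{poly}(r,k)$. Taking $g$ to be a sufficiently large polynomial in $r$ and $k$ ensures $g\ge L^{1-\gamma}$, which proves the first claim. Taking $g=1$ gives $1/\kappa\le4^r\mathrm{poly}(r,k)$, which proves the second. ∎

## 5 Conclusion

We studied the complexity of computing the rate at which a sequential test separates two hidden Markov models. For every fixed pair, the rate can be computed in time polynomial in the number of digits. For positive pairs, relative approximation takes polynomial time if either the number of states is bounded or the transition probabilities are at least inverse polynomial. It is NP-hard when both restrictions are dropped.

These guarantees are theoretical. We have not implemented the algorithms, and the constants in Theorem 2 grow very quickly with the number of states. Two natural questions for future work are whether Algorithm 1 can be derandomized, and whether Theorem 3 extends to arbitrary zero patterns.
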